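\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}

\begin{document}

\title{Many Constrained Colluding Eavesdroppers: The Gaussian Secrecy Capacity under Received-Power Limits}
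\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mirmohseni and Papadimitratos modeled eavesdroppers that have to collude over a noisy channel, and gave achievable rates against two of them. We find the secrecy capacity of the Gaussian model when the eavesdroppers are many. They have independent unit-variance noises and power gains at most $g$, know the code, and transmit strictly causally in the legitimate band. Their signals may arrive with power at most $\Gamma$ at each eavesdropper and at most $J$ at the legitimate receiver. For transmit power $P$ and legitimate power gain $g_0$, every rate below
\[
\Cc^*=\Big[\tfrac12\log\Big(1+\frac{g_0P}{1+J}\Big)-\tfrac12\log(1+gP+\Gamma)\Big]^+
\]
is achievable with semantic security, by a single code, against all such networks of a given size subexponential in the blocklength $n$. A shared key of $\log n$ nats is used if $J>0$. Conversely, the secrecy capacities of the star network and of the fully connected network tend to $\Cc^*$ as the number of eavesdroppers grows. Semantic security can become impossible with exponentially many eavesdroppers, or with $O(n)$ eavesdroppers whose noises are fully correlated.
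\end{abstract}

\section{Introduction}
The secrecy capacity against one passive eavesdropper is classical \cite{Wyn75,CsiKor78,LeuHel78}. Colluding eavesdroppers are usually treated as one receiver that holds all of their observations \cite{GoeNeg05,PinBarWin09}. Under this \emph{perfect collusion} their Signal to Noise Ratios (SNRs) add, so enough weak eavesdroppers drive the secrecy capacity of a scalar Gaussian channel to zero.

Mirmohseni and Papadimitratos \cite{MirPap13} objected that collusion is itself communication. In their Wiretap Channel with Constrained Colluding Eavesdroppers (WTC-CCE), the eavesdroppers have channel inputs, with which they can talk to each other and jam the legitimate receiver. The message must stay hidden from each of them. For two eavesdroppers, \cite{MirPap13} gives lower bounds of cut-set type and no converse. The question that motivated the model was left unanswered: when collusion is constrained, how much does a \emph{large number} of eavesdroppers cost?

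A cut-set argument alone cannot answer it. The eavesdroppers choose their strategy after seeing the code. Together they may hold enough information to decode, and their links carry a number of bits linear in the blocklength $n$, while one bit about the message violates semantic security \cite{BelTesVar12}. One has to show that no distributed computation produces this bit. Averaging over codebooks for a fixed strategy does not show this. Nor does a direct union bound with the doubly exponential soft-covering lemma \cite{Cuf16}: a strategy has a free parameter for every possible observation, and these can far outnumber the codewords.

Related models avoid this difficulty in different ways. Yuksel, Liu and Erkip \cite{YukLiuErk11} study a relay that helps an eavesdropper, with strategies restricted to be Gaussian. In the arbitrarily varying wiretap channel \cite{MolBloLan09,WieNotBoc16,GolCufPer16}, the jammer does not see the eavesdropper's output. Boche, Cai, Chen and Geitz \cite{BocCaiCheGei26} list the case in which it does as open, and show that semantic security can cost rate when there are doubly exponentially many strategies. A myopic adversary \cite{DeyJagLan16,ZhaVatJagSar18} both listens and jams, but it is a single party whose actions do not affect its own observation. We know of no capacity result for eavesdroppers that collude in the legitimate band.

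\subsection{Our Contributions}
We consider the general (non-orthogonal) Gaussian WTC-CCE with $k$ eavesdroppers that have independent noises. The constraint is on the power with which their signals are \emph{received}: at most $\Gamma$ at each eavesdropper and at most $J$ at the legitimate receiver. Limits on transmit power imply such a constraint, and received power is also what exposes the eavesdroppers to detection.

First, every rate below $\Cc^*$ is achievable with semantic security for $k=e^{o(n)}$, without knowledge of the eavesdroppers' network (Theorem~\ref{thm:ach}). A key of $\log n$ nats is used against jamming, and none if $J=0$. Second, this rate is optimal for large networks (Theorem~\ref{thm:cap}). The secrecy capacity of a star network is $\Cc^*+O(1/k)$, and that of a fully connected network with equal gains also tends to $\Cc^*$. Thus a large constrained coalition learns as much as \emph{one} eavesdropper of SNR $gP+\Gamma$, whereas perfect collusion gives $kgP$. Third, neither the bound on $k$ nor the independence of the noises can simply be dropped (Theorem~\ref{thm:nec}). We also give an achievable rate for discrete memoryless channels whose eavesdropper outputs are conditionally independent (Theorem~\ref{thm:dm}).

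The main tool is a soft-covering lemma that holds simultaneously for all interactive strategies. It evaluates a strategy on a random sample of each eavesdropper's possible observations, which leaves fewer parameters than there are codewords per message. Approximation by sampling goes back to Maurey \cite{Pis81}, and our variance bound is that of a U-statistic \cite{Hoe48}. We count real parameters with Warren's theorem \cite{War68,GolJer95}, and we use the key as in Ahlswede's elimination technique \cite{Ahl78}. The converse combines noise averaging over the air \cite{GasVet05} with linear relaying \cite{ElgMohZah06}, through a randomized all-pass filter.

Section~\ref{sec:model} defines the model. Section~\ref{sec:dm} proves the covering and coding lemmas and treats discrete channels. Section~\ref{sec:gauss} contains the Gaussian results, and Section~\ref{sec:conc} concludes.

\section{Channel Model and Preliminaries}\label{sec:model}
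Logarithms are natural, $\theta(x)=\frac12\log(1+x)$ and $[k]=\{1,\dots,k\}$. Bold letters are sequences, of length $n$ unless stated otherwise, and $Y^{t}=(Y_1,\dots,Y_t)$. The total variation (TV) distance takes values in $[0,1]$.

The legitimate transmitter has input $X$ and the legitimate receiver has output $Y_0$. Eavesdropper $j\in[k]$ has input $U_j$ and output $Y_j$, and $U=(U_1,\dots,U_k)$. The channel $p(y_0,\dots,y_k|x,u)$ is memoryless. The number $k$ may depend on $n$.

\begin{defi}
A code of rate $R$ and length $n$ consists of:
\begin{enumerate}[(i)]
\item a message set $\Mc$ of size $\lceil e^{nR}\rceil$;
\item a key $K$, uniform on $[N]$, independent of the message, and known only to the legitimate users ($N=1$ means no key);
\item a randomized encoder that maps $(M,K)$ to $\bX$;
\item a decoder that maps $(\bY_0,K)$ to $\hat M$.
\end{enumerate}
A \emph{strategy} $\sigma$ is a family of maps $U_{j,t}=f_{j,t}(Y_j^{t-1})$, $j\in[k]$, $t\in[n]$. The error probability and the leakage of the code are
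\[
P_e^{(n)}=\sup_\sigma\max_{m}\Pr\{\hat M\ne m\,|\,M=m\},\qquad
L^{(n)}=\sup_\sigma\max_{j\in[k]}\max_{P_M}I(M;\bY_j).
\]
\end{defi}

\begin{defi}
A rate $R$ is achievable if there are codes with $P_e^{(n)}\to0$, $L^{(n)}\to0$ and $\log N=o(n)$. The secrecy capacity $\Cc_s$ is the supremum of the achievable rates.
\end{defi}

\begin{remark}
The suprema let the strategy depend on the code. They also cover eavesdroppers with private or common randomness, by conditioning on it. The condition $L^{(n)}\to0$ is semantic security \cite{BelTesVar12}. The criterion of \cite{MirPap13} is weaker: $M$ is uniform, the error is averaged over $M$, and the leakage is $o(n)$. We call it the \emph{weak criterion}.
\end{remark}

In the Gaussian WTC-CCE, for $j=0,\dots,k$,
\begin{equation}\label{eq:model}
Y_{j,t}=h_jX_t+S_{j,t}+Z_{j,t},
\end{equation}
where the $Z_{j,t}$ are independent $\Nc(0,1)$, $\|\bX\|^2\le nP$, $h_0=\sqrt{g_0}$, and $h_j^2\le g$ for $j\in[k]$. We take $P,g_0,g>0$. The term $S_{j,t}$ is the superposition of the eavesdroppers' signals. Its energy is limited to $n\Gamma_j$, where $\Gamma_0=J$ and $\Gamma_j=\Gamma$ for $j\in[k]$. So that every strategy is admissible, we enforce the limit by a cutoff:
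\begin{equation}\label{eq:cutoff}
\tilde S_{j,t}=\sum_{i\in[k],\,i\ne j}h_{ij}U_{i,t},\qquad
S_{j,t}=\tilde S_{j,t}\,\ind\Big\{\sum_{t'\le t}\tilde S_{j,t'}^2\le n\Gamma_j\Big\}.
\end{equation}
The cutoff does not affect strategies that respect the limits, and all of our attacks trigger it with vanishing probability. Transmit constraints $\|\bU_i\|^2\le nP_i$, as in \cite{MirPap13}, imply the limits whenever $\Gamma_j\ge(\sum_i|h_{ij}|\sqrt{P_i})^2$ for all $j$.

Two networks appear in the converse. Both have $h_j=\sqrt g$ for all $j\in[k]$, and $\Gamma>0$.
\begin{itemize}
\item \emph{Star:} $h_{i1}=1$ for $i\ge2$, $h_{10}=1$, and all other $h_{ij}$ are zero.
\item \emph{Fully connected:} $h_{ij}=1$ for all distinct $i,j\in[k]$, and $h_{i0}=\sqrt{J/\Gamma}$ for all $i$.
\end{itemize}

Besides standard concentration inequalities \cite{BouLugMas13}, we use three known facts.
\begin{enumerate}
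\item[(F1)] If two laws of $(M,V)$ are within TV distance $\eta$, their values of $H(M|V)$ differ by at most $2\eta\log|\Mc|+(1+\eta)h_{\rm b}(\frac{\eta}{1+\eta})$, where $h_{\rm b}$ is the binary entropy \cite{Win16}. General $V$ follows from finite $V$ by quantization.
\item[(F2)] A list of $\mu\ge D$ real polynomials of degree at most $d$ in $D$ variables takes at most $(8ed\mu/D)^D$ sign patterns in $\{-,0,+\}^\mu$ \cite{War68,GolJer95}. Hence it takes at most $(8ed\mu)^D$ for every $\mu\ge1$.
\item[(F3)] If $\|\bX\|^2\le nP$ and $\bZ$ is standard Gaussian and independent of $(M,\bX)$, then $I(M;\sqrt a\bX+\bZ)-I(M;\sqrt{a'}\bX+\bZ)\le n[\theta(aP)-\theta(a'P)]^+$ \cite{LeuHel78}.
\end{enumerate}

\section{Discrete Memoryless Channel}\label{sec:dm}
\begin{theorem}\label{thm:dm}
Let $k$ be fixed, let the alphabets be finite, and let $Y_1,\dots,Y_k$ be conditionally independent given $(X,U)$. Then
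\begin{equation}\label{eq:dm}
\Cc_s\ge\max_{P_X}\Big[\min_{q}I(X;Y_0)-\max_{j\in[k]}\max_q I(X,U;Y_j|U_j)\Big],
\end{equation}
where $(X,U)\sim P_X\times q$ in each term. A key with $N=n$ values suffices.
\end{theorem}

The proof rests on two lemmas. We state them for general alphabets, since the Gaussian results use them too.

\subsection{Uniform Soft Covering}
Let $Q=Q_1\times\dots\times Q_k$ be a product distribution of $y=(y_1,\dots,y_k)$. An \emph{array} $\omega=(y_j^{(a)})_{j\in[k],a\in[B]}$ lists $B$ values for each coordinate. For $a=(a_1,\dots,a_k)\in[B]^k$, write $y^{a}=(y_1^{(a_1)},\dots,y_k^{(a_k)})$.

\begin{lemma}\label{lem:cover}
Let $\Gc$ be a class of measurable functions $G(x,y)\ge0$, and put $F_G(x)=\int G(x,y)\,dQ(y)$. Assume the following.
\begin{enumerate}[(a)]
\item For all $G$, all $A\subseteq[k]$ (including $A=\emptyset$), and all $x$ and $y_A$, we have $\int G(x,y)\,dQ_{A^c}(y_{A^c})\le\Lambda^{|A|}$.
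\item There are measurable functions $\Psi_1,\dots,\Psi_\Xi\ge0$ such that, for every $G$ and every array $\omega$, some $\tau\in[\Xi]$ satisfies $G(x,y^a)=\Psi_\tau(x,\omega,a)$ for all $x$ and $a$.
\end{enumerate}
Let $X,X_1,\dots,X_T$ be independent and identically distributed (i.i.d.), and let $\eta>0$. With probability at least $1-e^{-2T\eta^2}$, all $G\in\Gc$ satisfy
\[
\frac1T\sum_{r=1}^TF_G(X_r)\ \ge\ \E F_G(X)-\sqrt{(1+\Lambda/B)^k-1}-\sqrt{\frac{\log\Xi}{2T}}-\eta .
\]
\end{lemma}

\begin{IEEEproof}
Draw the entries $y_j^{(a)}\sim Q_j$ of $\omega$ independently, and put
\[
\hat F_G(x,\omega)=B^{-k}\sum_{a\in[B]^k}G(x,y^a).
\]
Its mean over $\omega$ is $F_G(x)$, and $F_G\le1$ by (a). If $a$ and $a'$ agree exactly on the set $A$, then
\[
\E_\omega\big[G(x,y^a)G(x,y^{a'})\big]=\int\Big(\int G\,dQ_{A^c}\Big)^2dQ_A .
\]
This equals $F_G(x)^2$ if $A=\emptyset$, and it is at most $\Lambda^{|A|}F_G(x)\le\Lambda^{|A|}$ in general. The fraction of pairs $(a,a')$ that agree exactly on $A$ is at most $B^{-|A|}$. Therefore
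\[
\mathrm{Var}_\omega\,\hat F_G(x,\omega)\le\sum_{A\neq\emptyset}(\Lambda/B)^{|A|}=(1+\Lambda/B)^k-1=:\gamma^2 .
\]
Since $F_G\le1$, we have $(\hat F_G-1)^+\le|\hat F_G-F_G|$. Hence, for every $x$,
\begin{equation}\label{eq:clip}
F_G(x)-\gamma\le\E_\omega\min\{\hat F_G(x,\omega),1\}\le F_G(x).
\end{equation}

Put $\psi_\tau(x,\omega)=\min\{B^{-k}\sum_a\Psi_\tau(x,\omega,a),1\}$ and
\[
\Phi(X_1,\dots,X_T)=\E_\omega\max_{\tau\in[\Xi]}\Big[\E_X\psi_\tau(X,\omega)-\frac1T\sum_r\psi_\tau(X_r,\omega)\Big].
\]
By \eqref{eq:clip} and (b), $\E F_G(X)-\frac1T\sum_rF_G(X_r)\le\gamma+\Phi$ for every $G$. For fixed $\omega$, each bracket is a centered average of $T$ independent $[0,1]$-valued variables. The maximal inequality for sub-Gaussian variables gives $\E\Phi\le\sqrt{\log\Xi/(2T)}$. Changing one $X_r$ changes $\Phi$ by at most $1/T$, so McDiarmid's inequality gives $\Pr\{\Phi>\E\Phi+\eta\}\le e^{-2T\eta^2}$.
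\end{IEEEproof}

\subsection{From I.I.D.\ Inputs to Codes}
We describe a strategy $\sigma$ by the channel \emph{state} that it produces. Write $\by=(\by_1,\dots,\by_k)$. The state sequence is $\bs^\sigma(\by)$, and its entry $s_t$ depends only on the outputs before time $t$. At time $t$, the eavesdroppers' outputs are drawn independently from kernels $W_j(\cdot|x_t,s_t)$. Then $Y_{0,t}$ is drawn from a kernel that depends on $x_t$, $s_t$ and these outputs. The kernels do not depend on $\sigma$. Given reference distributions $Q_j$ that dominate the $W_j$, put
\[
L_j(\bx,\by)=\prod_{t=1}^n\frac{dW_j(\cdot|x_t,s_t)}{dQ_j}(y_{j,t}).
\]
Given $\bx$, the density of $\by$ with respect to $\prod_jQ_j^n$ is $\prod_jL_j$.

In the \emph{ideal experiment}, $\sigma$ is run with input $\bX\sim P_X^n$ and no code. We mark this experiment by the subscript ``id''. Let $\Ac$ be the set of allowed input sequences, and let $\Dc$ be a set of pairs $(\bx,\by_0)$.

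\begin{lemma}\label{lem:code}
Let $k=e^{o(n)}$ and $I_B>I_E\ge0$. Assume the following.
\begin{enumerate}
\item[(H1)] $\Pr_{\rm id}\{\bX\notin\Ac\text{ or }\max_jL_j>e^{nI_E}\}$ is exponentially small, uniformly in $\sigma$.
\item[(H2)] $\Pr_{\rm id}\{(\bX,\bY_0)\notin\Dc\}\to0$, uniformly in $\sigma$.
\item[(H3)] There are $e^{O(n)}$ sets, each of $P_X^n$-measure at most $e^{-nI_B}$, such that every section $\{\bx:(\bx,\by_0)\in\Dc\}$ lies in one of them.
\item[(H4)] For $B=e^{O(n)}$, the number of distinct tables $(\bs^\sigma(\by^a))_{a\in[B]^k}$, as both $\sigma$ and the array vary, is at most $\exp(Be^{o(n)})$.
\end{enumerate}
Then for every $0<R<I_B-I_E$ there are $c>0$ and codes with inputs in $\Ac$, $N=n$ and $P_e^{(n)}\to0$ with the following property. For large $n$ and all $\sigma$, $j$, $m$ and $\kappa$, the law of $\bY_j$ given $(M,K)=(m,\kappa)$ is within TV distance $e^{-cn}$ of its ideal law. In particular $L^{(n)}\to0$. If the law of $\bY_0$ given $\bX$ is the same for all $\sigma$, then $N=1$ suffices.
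\end{lemma}

\begin{IEEEproof}
Choose $\delta>0$ with $R+I_E+4\delta<I_B$, and put
\[
\Lambda=e^{nI_E},\qquad B=\lceil e^{n(I_E+\delta)}\rceil,\qquad T=\lceil e^{n(I_E+2\delta)}\rceil .
\]

\textit{Codebook generation:} Draw $\bx(\kappa,m,r)\sim P_X^n$ independently for $\kappa\in[n]$, $m\in\Mc$ and $r\in[T]$.

\textit{Encoding:} Given $(m,\kappa)$, choose $r$ uniformly. Send $\bx(\kappa,m,r)$ if it lies in $\Ac$, and a fixed element of $\Ac$ otherwise.

\textit{Decoding:} Say that $\by_0$ \emph{matches} $\bx$ if $(\bx,\by_0)\in\Dc$. Output $m$ if it is the only message with a codeword $\bx(\kappa,m,r)$ that $\by_0$ matches. Let $\Ec_{\kappa,m}$ be the set of $\by_0$ that match some $\bx(\kappa,m',r)$ with $m'\ne m$.

\textit{Comparison with the ideal experiment:} Fix $(m,\kappa)$ and condition on all codewords of the other messages, so that $\Ec_{\kappa,m}$ is fixed. We use two kinds of tests:
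\begin{align*}
\varphi(\bx,\by)&=\ind\{\by_j\in E\}\quad\text{for any $j$ and any measurable $E$},\\
\varphi(\bx,\by)&=\Pr\{(\bx,\bY_0)\in\Dc,\ \bY_0\notin\Ec_{\kappa,m}\mid\bx,\by\}.
\end{align*}
Let $\Gc$ consist of the functions
\[
G=\varphi\cdot\ind\{\bx\in\Ac\}\prod_{j=1}^kL_j\ind\{L_j\le\Lambda\}
\]
for all strategies and all of these tests.

To check (a) of Lemma~\ref{lem:cover}, note that $G\le\Lambda^{|A|}\prod_{j\notin A}L_j$. Fix $\bx$ and $\by_A$, and integrate the variables $(y_{j,t})_{j\notin A}$ in the order $t=n,n-1,\dots,1$. Each step gives $1$, because the states up to time $t$ do not depend on the outputs at time $t$.

To check (b), note that $G(\bx,\by^a)$ is a fixed function of $\bx$, the array, the table in (H4), and a label for the test. For the first kind of test, the label is $j$ together with the $B$ bits $\ind\{\by_j^{(a)}\in E\}$, $a\in[B]$. The second kind needs one label. Thus $\Xi\le(k2^B+1)\exp(Be^{o(n)})$.

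Both $k\Lambda/B$ and $(\log\Xi)/T$ are at most $e^{-n\delta+o(n)}$. Apply Lemma~\ref{lem:cover} with $\eta=T^{-1/4}$. Its failure probability $e^{-2\sqrt T}$ allows a union bound over $(m,\kappa)$. Under the code, the mean of $\varphi\cdot\ind\{\bx(\kappa,m,r)\in\Ac\}$ is at least $\frac1T\sum_rF_G(\bx(\kappa,m,r))$. By (H1), $\E F_G(\bX)$ is exponentially close to $\E_{\rm id}\varphi$. So, for some $c>0$, with probability tending to one the codebook satisfies
\begin{equation}\label{eq:transfer}
\E\big[\varphi\cdot\ind\{\bx(\kappa,m,r)\in\Ac\}\,\big|\,m,\kappa\big]\ge\E_{\rm id}\varphi-e^{-cn}\qquad\text{for all }m,\kappa,\sigma,\varphi .
\end{equation}

\textit{Analysis of the leakage:} For the first kind of test, \eqref{eq:transfer} gives $\Pr\{\bY_j\in E|m,\kappa\}\ge\Pr_{\rm id}\{\bY_j\in E\}-e^{-cn}$ for every $E$. This is the claimed TV bound. The ideal law does not depend on $m$, so (F1) gives $L^{(n)}\to0$.

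\textit{Analysis of the error probability:} For the second kind of test, \eqref{eq:transfer} and (H2) give
\begin{equation}\label{eq:err}
\Pr\{\hat M\ne m\,|\,m\}\le o(1)+\frac1n\sum_{\kappa=1}^n\Pr\nolimits_{\rm id}\{\bY_0\in\Ec_{\kappa,m}\}.
\end{equation}
A given set in (H3) contains a codeword with key $\kappa$ with probability at most $|\Mc|Te^{-nI_B}\le e^{-n\delta}$, independently for different $\kappa$. The probability that some such set contains codewords of $r_0$ different keys is at most $e^{O(n)}(ne^{-n\delta})^{r_0}$. This tends to zero for a large constant $r_0$. Outside this event, every $\by_0$ belongs to $\Ec_{\kappa,m}$ for fewer than $r_0$ keys. The ideal law does not depend on $\kappa$, so the last term of \eqref{eq:err} is at most $r_0/n$.

Finally, suppose that the legitimate channel does not depend on $\sigma$, and use only one key value. The expected average error is at most $\Pr_{\rm id}\{\bX\notin\Ac\text{ or }(\bX,\bY_0)\notin\Dc\}+e^{-n\delta}\to0$. So some codebook satisfies \eqref{eq:transfer} and has vanishing average error. Start from a slightly larger rate and discard the worse half of the messages. This does not affect the TV bound.
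\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:dm}}
\begin{IEEEproof}
Fix $P_X$, restrict the input alphabet to its support, and let $\epsilon>0$. Denote the two terms in the bracket of \eqref{eq:dm} by $I_B^*$ and $I_E^*$. The state is $s_t=u_t$, and all input sequences are allowed.

For each $j$ and each input letter $w\in\Uc_j$, the minimax theorem gives a strictly positive distribution $Q_{j,w}$ with
\[
\sum_xP_X(x)D\big(W_j(\cdot|x,u)\,\|\,Q_{j,w}\big)\le I_E^*+\epsilon\qquad\text{for all $u$ with $u_j=w$}.
\]
Replace the output of eavesdropper $j$ by a tuple indexed by $\Uc_j$. Entry $u_j$ is the true output, and each other entry $w$ is an independent sample from $Q_{j,w}$. The eavesdropper can recover its true output, so a code for this padded channel also works for the original one.

Take $Q_j=\prod_wQ_{j,w}$. The dummy entries cancel in $L_j$, so $\log L_j$ is the sum of the bounded terms $\log[W_j(Y_{j,t}|X_t,U_t)/Q_{j,U_{j,t}}(Y_{j,t})]$. In the ideal experiment, $U_t$ is determined by the past and $X_t$ is independent of the past. Each term therefore has conditional mean at most $I_E^*+\epsilon$. Azuma's inequality gives (H1) with $I_E=I_E^*+2\epsilon$.

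Next, $I(X;Y_0)=\max_V\E\log[V(X|Y_0)/P_X(X)]$ over conditional distributions $V$. The objective is concave in $V$ and linear in $q$. By the minimax theorem, some strictly positive $V$ makes it at least $I_B^*-\epsilon$ for every fixed $u$. Put $I_B=I_B^*-2\epsilon$ and
\[
\Dc=\Big\{(\bx,\by_0):\ \prod_t\frac{V(x_t|y_{0,t})}{P_X(x_t)}\ge e^{nI_B}\Big\}.
\]
Azuma's inequality gives (H2). There are $e^{O(n)}$ sections, and each has measure at most $e^{-nI_B}$ by Markov's inequality. This is (H3).

A table is determined by the input sequence that each eavesdropper produces on each of its $B$ listed observations. So there are at most $\prod_j|\Uc_j|^{nB}$ tables, which is (H4). Apply Lemma~\ref{lem:code} and let $\epsilon\to0$.
\end{IEEEproof}

\begin{remark}
For $k=1$ the independence assumption is empty. The model is then an arbitrarily varying wiretap channel whose jammer sees the eavesdropper's past outputs. The bound becomes $\max_{P_X}[\min_qI(X;Y_0)-\max_uI(X;Y_1|U=u)]$, the rate known for non-adaptive jammers \cite{MolBloLan09,WieNotBoc16}. It is the capacity if, for all $u$ and $q$, the eavesdropper's channel in state $u$ is a degraded version of the $q$-mixture of the legitimate channels. Indeed, i.i.d.\ and constant states are valid strategies, so Wyner's converse applies to every pair $(q,u)$ at the average input distribution of the code.
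\end{remark}

\section{Gaussian Channel}\label{sec:gauss}
Recall that
\[
\Cc^*=\Big[\theta\Big(\frac{g_0P}{1+J}\Big)-\theta(gP+\Gamma)\Big]^+ .
\]

\begin{theorem}\label{thm:ach}
Consider the Gaussian WTC-CCE \eqref{eq:model}--\eqref{eq:cutoff} with $k=e^{o(n)}$. Every rate $0<R<\Cc^*$ is achievable by one sequence of codes, uniformly over all gains with $h_j^2\le g$ ($j\in[k]$) and $h_{ij}\in\mathbb R$. The key has $N=n$ values, and no key is needed if $J=0$.
\end{theorem}

\begin{IEEEproof}
We regard the gains as part of the strategy and verify the hypotheses of Lemma~\ref{lem:code}.

\textit{Rounding:} Let $\Delta=e^{-n}$. Round $h_1,\dots,h_k$ and every $S_{j,t}$ toward zero to a multiple of $\Delta$. This preserves all constraints. Given the same past outputs, the mean of $Y_{j,t}$ changes by at most $\Delta(|x_t|+1)$. For $\|\bx\|^2\le nP$, the chain rule bounds the relative entropy between the original and the rounded law of $(\bY_0,\dots,\bY_k)$ by $(k+1)n(P+1)\Delta^2$. By Pinsker's inequality the two laws are exponentially close in TV distance. So the conclusions of Lemma~\ref{lem:code} pass from the rounded channel to the original one. From now on we use the rounded channel, whose state $s_t$ consists of the rounded $h_j$ and $S_{j,t}$.

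\textit{Counting tables (H4):} For a given array, let $u_{i,t}^{(a)}$ be the input of eavesdropper $i$ at time $t$ when its observation is $\by_i^{(a)}$. These numbers and the $h_{ij}$ are $D\le kBn+k(k+1)$ real variables. At the entry $a\in[B]^k$ we have $\tilde S_{j,t}=\sum_ih_{ij}u_{i,t}^{(a_i)}$. The rounded $S_{j,t}$ is determined by the signs of
\[
\sum_{t'\le t}\tilde S_{j,t'}^2-n\Gamma_j\qquad\text{and}\qquad\tilde S_{j,t}-z\Delta\quad(z\in\mathbb Z,\ |z|\Delta\le\sqrt{n\Gamma_j}).
\]
Over all $a$, $j$ and $t$, these are $B^k(k+1)e^{O(n)}=e^{O(kn)}$ polynomials of degree at most $4$. The polynomials do not depend on the array. By (F2) they have at most $\exp(O(Dkn))$ sign patterns. The rounded $h_j$ contribute a factor $e^{O(kn)}$. Since $k=e^{o(n)}$, the number of tables is at most $\exp(Be^{o(n)})$.

\textit{Likelihood ratios (H1):} Fix a small $\epsilon>0$. Let $p=P-\epsilon$, $P_X=\Nc(0,p)$ and $\Ac=\{\|\bx\|^2\le nP\}$. Let $Q_j=\Nc(0,v)$ with $v=1+gP+\Gamma$. Then
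\[
\log L_j=\frac n2\log v-\frac{\|\bZ_j\|^2}{2}+\frac{\|\bY_j\|^2}{2v}.
\]
In the ideal experiment, $S_{j,t}$ is determined by the past and $\|\bS_j\|^2\le n\Gamma_j$. Let $\xi_t$ be either $X_t$ or $h_jX_t+Z_{j,t}$. It is a centered Gaussian variable, of some variance $\varsigma^2$, independent of the past. Hence $\exp(\lambda\sum_{t'\le t}\xi_{t'}S_{j,t'}-\frac12\lambda^2\varsigma^2\sum_{t'\le t}S_{j,t'}^2)$ is a martingale for every $\lambda$, and
\begin{equation}\label{eq:mart}
\Pr\nolimits_{\rm id}\Big\{\Big|\sum_t\xi_tS_{j,t}\Big|>n\epsilon\Big\}\le2\exp\Big(-\frac{n\epsilon^2}{2\varsigma^2\Gamma_j}\Big).
\end{equation}
(The sum is zero if $\Gamma_j=0$.) Combine \eqref{eq:mart} with chi-square tail bounds and a union bound over $j\in[k]$. Outside an event of exponentially small probability, $\bX\in\Ac$, $\|\bZ_j\|^2\ge n(1-\epsilon)$ and $\|\bY_j\|^2\le n(v+3\epsilon)$ for all $j\in[k]$. This gives (H1) with $I_E=\theta(gP+\Gamma)+2\epsilon$.

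\textit{Decoding set (H2, H3):} Put $v_0=1+g_0P+J+3\epsilon$. Let $\Dc$ be the set of pairs with
\[
n(p-\epsilon)\le\|\bx\|^2\le nP,\qquad\|\by_0\|^2\le nv_0,\qquad\langle\bx,\by_0\rangle\ge n(h_0p-2\epsilon).
\]
The law of large numbers and \eqref{eq:mart} with $j=0$ give (H2).

The ball $\|\by_0\|^2\le nv_0$ contains a net of $e^{O(n)}$ points with covering radius $\epsilon\sqrt{n/P}$. Put $\alpha=h_0p-3\epsilon$, which is positive for small $\epsilon$. If $(\bx,\by_0)\in\Dc$ and $\by'$ is the net point nearest to $\by_0$, then $\langle\bx,\by'\rangle\ge n\alpha$. Consequently
\[
\|\bx-(\alpha/v_0)\by'\|^2\le n(P-\alpha^2/v_0).
\]
This ball has volume at most $(2\pi e(P-\alpha^2/v_0))^{n/2}$. On $\{\|\bx\|^2\ge n(p-\epsilon)\}$, the density of $P_X^n$ is at most $(2\pi p)^{-n/2}e^{-n(p-\epsilon)/(2p)}$. The intersections of these two sets, one for each net point, give (H3) with
\[
I_B=\frac12\log\frac{p}{P-\alpha^2/v_0}-\frac{\epsilon}{2p}.
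\]
As $\epsilon\to0$, $I_B\to\theta(g_0P/(1+J))$ and $I_E\to\theta(gP+\Gamma)$. Lemma~\ref{lem:code} completes the proof. If $J=0$, then $\bS_0=0$ and its keyless case applies.
\end{IEEEproof}

\begin{remark}
For $k=2$, the term $\theta(gP+\Gamma)$ is the cut-set term of \cite[Theorem~3]{MirPap13} with the correlation between the legitimate and the eavesdroppers' inputs set to zero. Strict causality removes the coherent gain allowed there, even though the eavesdroppers know the code. The key cannot be omitted in general. If $J\ge g_0P$, an eavesdropper heard by the legitimate receiver can imitate the transmitter, and no keyless code is reliable \cite{CsiNar91}.
\end{remark}

We now show that many eavesdroppers attain the cut-set term against every code.

\begin{theorem}\label{thm:cap}
Let $\Gamma>0$.
\begin{enumerate}[(i)]
\item For the star network with a fixed $k\ge2$, put $\nu=\frac1{(k-1)g}$ and $g_k=g+\frac{\Gamma}{P+\nu}$. Then
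\[
\Cc^*\le\Cc_s\le\Big[\theta\Big(\frac{g_0P}{1+J}\Big)-\theta\Big(\frac{g_kP}{1+4\nu g_k}\Big)\Big]^+=\Cc^*+O(1/k).
\]
\item For the fully connected network, $\Cc_s\ge\Cc^*$ for every fixed $k$, and $\Cc_s\to\Cc^*$ as $k\to\infty$.
\item For both networks, $\Cc_s=\Cc^*$ if $k\to\infty$ with $n$ and $k=e^{o(n)}$.
\end{enumerate}
The same statements hold under the weak criterion.
\end{theorem}

\begin{IEEEproof}
The lower bounds follow from Theorem~\ref{thm:ach}. For the upper bounds, take codes of rate $R$ that meet the weak criterion, with $\log N=o(n)$. The law of $(M,\bX)$ does not depend on the strategy. We may therefore use one strategy for reliability and another for secrecy.

\textit{Jamming:} Let eavesdropper 1 send white Gaussian noise that reaches the legitimate receiver with variance $J'<J$ (take $J'=0$ if $J=0$). A cutoff occurs with vanishing probability. Fano's inequality and $\log N=o(n)$ give
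\begin{equation}\label{eq:fano}
nR\le I\big(M;\sqrt{g_0/(1+J')}\,\bX+\bZ\big)+o(n).
\end{equation}

\textit{An all-pass filter:} Fix an integer $b$ and a number $\beta>0$ with $\beta^2(P+\nu)<\Gamma$. Put $g'=g+\beta^2$, $\rho=\sqrt{g/g'}$ and $\bar\rho=\beta/\sqrt{g'}$, so that $\rho^2+\bar\rho^2=1$. Split the first $bd$ channel uses into $b$ blocks of length $d=\lfloor n/b\rfloor$. The eavesdroppers are silent in the remaining uses, of which there are fewer than $b$. Until the leakage step, all vectors are restricted to the $b$ blocks.

Let $\mathsf O_1,\dots,\mathsf O_b$ be independent Haar-distributed $d\times d$ orthogonal matrices. For a vector $\bx$ with blocks $\bx_1,\dots,\bx_b$, define $\bw_0=0$ and
\[
(\mathsf V\bx)_i=\rho\,\bx_i+\bar\rho\,\mathsf O_i\bw_{i-1},\qquad
\bw_i=\bar\rho\,\bx_i-\rho\,\mathsf O_i\bw_{i-1}.
\]
We have $\|(\mathsf V\bx)_i\|^2+\|\bw_i\|^2=\|\bx_i\|^2+\|\bw_{i-1}\|^2$. So $\bx\mapsto(\mathsf V\bx,\bw_b)$ is a linear isometry, and $\|\bw_i\|\le\|\bx\|$ for all $i$. Put
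\[
\mathsf H=\sqrt{g'}\,\mathsf V-\sqrt g\,\mathsf I,\qquad\text{so that}\qquad(\mathsf H\bx)_i=\beta\,\mathsf O_i\bw_{i-1}.
\]
Thus $\mathsf H$ is strictly causal, $\mathsf H^b=0$ and $\|\mathsf H\|\le2\sqrt{g'}$.

Summing $\|\bw_i\|^2=\bar\rho^2\|\bx_i\|^2+\rho^2\|\bw_{i-1}\|^2-2\rho\bar\rho\langle\bx_i,\mathsf O_i\bw_{i-1}\rangle$ over $i$ gives
\begin{equation}\label{eq:energy}
\|\mathsf H\bx\|^2=\beta^2\sum_{i=1}^b\|\bw_{i-1}\|^2\le\beta^2\|\bx\|^2-\frac{2\beta^2\rho}{\bar\rho}\sum_{i=1}^b\langle\bx_i,\mathsf O_i\bw_{i-1}\rangle .
\end{equation}
Since $\mathsf O_i$ is independent of $\bw_{i-1}$, each inner product has second moment at most $\|\bx\|^4/d$.

\textit{The star network:} We first ignore the cutoffs. Eavesdropper 1 is silent, and each $i\ge2$ sends $\bU_i=\mathsf H\bY_i/((k-1)\sqrt g)$. Put $\tilde\bZ=\sum_{i\ge2}\bZ_i/((k-1)\sqrt g)$, which is white with variance $\nu$. The sum of the inputs is $\bS=\mathsf H(\bX+\tilde\bZ)$, and
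\begin{equation}\label{eq:view}
\bY_1=\sqrt g\,\bX+\bS+\bZ_1=\sqrt{g'}\,\mathsf V\bX+\mathsf H\tilde\bZ+\bZ_1 .
\end{equation}
By \eqref{eq:energy} and Chebyshev's inequality, $\|\bS\|^2\le n\beta^2(P+\nu)+o(n)<n\Gamma$ with probability tending to one.

\textit{The fully connected network:} Again eavesdropper 1 is silent, and $\bS=\sum_{i\ge2}\bU_i$. Each $i\ge2$ adds its own input to its output and obtains $\bY_i'=\sqrt g\,\bX+\bS+\bZ_i$. It sends $\bU_i=\mathsf F\bY_i'/(k-1)$, where
\[
\mathsf F=\mathsf H(\sqrt g\,\mathsf I+\mathsf H)^{-1}=-\sum_{r=1}^{b-1}(-\mathsf H/\sqrt g)^r
\]
is strictly causal. Then $\bS=\mathsf F(\sqrt g(\bX+\tilde\bZ)+\bS)$, whose unique solution is $\bS=\mathsf H(\bX+\tilde\bZ)$. So \eqref{eq:view} and the bound on $\|\bS\|$ hold again.

The legitimate receiver sees the interference $\sqrt{J/\Gamma}\,\bS$, which is within its limit. Eavesdropper $i\ge2$ sees $\bS-\bU_i$. The norm of $\mathsf F$ is bounded independently of $k$ and $n$. Hence $\|\bU_i\|\le c_b\sqrt n/k$ with probability tending to one, for a constant $c_b$ that does not depend on $k$. For fixed $b$ and $\beta^2<\Gamma/P$, all limits are therefore met with probability tending to one once $k$ is large.

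\textit{Leakage:} In either network, fix matrices $\mathsf O_i$ for which a cutoff has vanishing probability. By weak secrecy and (F1), the output in \eqref{eq:view} has $I(M;\bY_1)=o(n)$. Its noise is Gaussian, independent of $(M,\bX)$, with covariance at most $(1+4\nu g')\mathsf I$. Add independent noise to make it white, and rescale. This gives
\[
I(M;\sqrt{g''}\,\mathsf V\bX+\bZ')=o(n),\qquad g''=\frac{g'}{1+4\nu g'},
\]
with $\bZ'$ standard Gaussian.

Now append an observation, with gain $\sqrt{g''}$ and fresh standard Gaussian noise, of $\bw_b(\bX)$ and of the symbols of $\bX$ outside the blocks. This vector has at most $n/b+b$ coordinates and energy at most $nP$. It therefore adds at most $\frac nb\theta(bg''P)+o(n)$ to the mutual information. The combined observation is an isometric image of $\sqrt{g''}\,\bX$ in white noise, so
\[
I(M;\sqrt{g''}\,\bX+\bZ)\le\frac nb\,\theta(bg''P)+o(n).
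\]
Together with \eqref{eq:fano} and (F3), and after letting $J'\uparrow J$, this yields
\[
R\le\Big[\theta\Big(\frac{g_0P}{1+J}\Big)-\theta(g''P)\Big]^++\frac{\theta(bg''P)}{b}.
\]

For (i), let $b\to\infty$ and $\beta^2\uparrow\Gamma/(P+\nu)$. For (ii), let $k\to\infty$ first, so that $g''\to g+\beta^2$. Then let $b\to\infty$ and $\beta^2\uparrow\Gamma/P$. For (iii), run the attacks with an arbitrarily large fixed number of eavesdroppers and keep the others silent.
\end{IEEEproof}

\begin{remark}
The relaying filter is linear and makes no use of the structure of the code. For fixed $b$, each relaying eavesdropper spends power $O(1/k^2)$. The two theorems together show that, in these large networks, no interactive, nonlinear or code-dependent strategy lowers the secure rate any further.
\end{remark}

The cut-set term $\theta(gP+\Gamma)$ involves neither the number of eavesdroppers nor the joint law of their noises. The next theorem shows that Theorem~\ref{thm:ach} nevertheless needs an assumption on each. Part (ii) adapts the interpolation idea of Beaver and Feigenbaum \cite{BeaFei90}. It uses the fact that only received power is limited.

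\begin{theorem}\label{thm:nec}
Consider the star network with any $\Gamma>0$. There is a constant $c=c(P,g_0,g)$ such that the semantic secrecy capacity $\Cc_s$ is zero in each of the following cases.
\begin{enumerate}[(i)]
\item The noises are independent and $k\ge e^{cn}$.
\item $k\ge cn$, and for $i\ge2$ the noises are replaced by $\bZ_i=a_i\bZ_*$. Here $\bZ_*$ is one standard Gaussian vector, independent of everything else, and the numbers $a_i\ge1$ are distinct.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take reliable codes of rate $R>0$ with $\log N=o(n)$. A prime on a vector denotes its first $n-1$ coordinates. The constants $c_1,\dots,c_5$ depend only on $P$, $g_0$ and $g$.

\textit{A smooth distinguisher:} Let the eavesdroppers be silent and let $M$ be uniform. The key and the last symbol carry $o(n)$ nats, so $I(M;\bY_0')\ge nR-o(n)$. By (F1), the laws of $\bY_0'$ given the different messages cannot all be within TV distance $1/4$ of one of them. Hence there are messages $m_1,m_2$ and a set $E$ whose probabilities under these messages differ by more than $1/4$. Intersect $E$ with the ball of radius $\sqrt{g_0nP}+2\sqrt n$, which changes these probabilities by $o(1)$. Then, for large $n$, $F(\bx')=\Pr\{\sqrt{g_0}\,\bx'+\bZ_0'\in E\}$ satisfies
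\begin{equation}\label{eq:gap}
\E[F(\bX')|m_1]-\E[F(\bX')|m_2]\ge1/5 .
\end{equation}
The set $E$ has volume at most $e^{O(n)}$. By Fourier inversion,
\[
F(\bx')=\E_\xi\big[\chi(\xi)\,e^{\mathrm i\sqrt{g_0}\langle\xi,\bx'\rangle}\big],
\]
where $\xi$ is a standard Gaussian vector and $|\chi|\le e^{c_1n}$. Choose $c_2$ with $\Pr\{\|\xi\|^2>c_2n\}\le e^{-(c_1+1)n}$, and set $\chi$ to zero on this event. The right-hand side changes by at most $e^{-n}$.

\textit{Computing $F$ as a sum:} In case (i), put
\[
\psi(\by')=\mathrm{Re}\,\E_\xi\Big[\chi(\xi)\exp\Big(\mathrm i\sqrt{g_0/g}\,\langle\xi,\by'\rangle+\frac{g_0\|\xi\|^2}{2g}\Big)\Big].
\]
Then $|\psi|\le e^{c_3n}$, and $\E[\psi(\bY_i')|\bX]$ is within $e^{-n}$ of $F(\bX')$ for $i\ge2$. If $k-1\ge e^{(2c_3+1)n}$, the average $\hat F=\sum_{i\ge2}\psi(\bY_i')/(k-1)$ has conditional variance at most $e^{-n}$.

In case (ii), note that $|\sqrt{g_0}\langle\xi,\bx'\rangle|\le c_4n$ when $\chi(\xi)\ne0$ and $\|\bx'\|^2\le nP$. Replace the exponential by its Taylor polynomial of degree $c_5n$, for a large integer $c_5$, and take the real part. We obtain a polynomial $\Pi$ of degree at most $c_5n$ with $|\Pi-F|\le2e^{-n}$ on this ball. The map $a\mapsto\Pi(\bX'+a\bZ_*'/\sqrt g)$ is a polynomial of degree at most $c_5n$, and eavesdropper $i$ knows its value at $a_i$. If $k-1>c_5n$, Lagrange interpolation gives fixed weights $\lambda_i$ with $\hat F:=\sum_{i\ge2}\lambda_i\Pi(\bY_i'/\sqrt g)=\Pi(\bX')$.

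\textit{The attack:} In both cases $\hat F$ is a sum with one term per eavesdropper, and $\hat F-F(\bX')\to0$ in probability, uniformly in the input. The eavesdroppers stay silent until time $n$. Then each $i\ge2$ sends its term multiplied by $\pm\frac12\sqrt{n\Gamma}$, with a common sign. The cutoff has vanishing probability, and $|S_{1,n}|\le\sqrt{n\Gamma}$ always. The contribution of $X_n$ to $Y_{1,n}$ does not depend on the sign. So by \eqref{eq:gap}, for one of the two signs, the means of $Y_{1,n}$ under $m_1$ and $m_2$ differ by at least $(\frac1{10}-o(1))\sqrt{n\Gamma}$.

By the Cauchy--Schwarz inequality, the square of this difference is at most twice the TV distance between the two laws, times the sum of their second moments. These moments are $O(n)$, so the TV distance is bounded away from zero. For $M$ uniform on $\{m_1,m_2\}$, Pinsker's inequality shows that $I(M;\bY_1)$ is bounded away from zero too.
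\end{IEEEproof}

To compare the models numerically, take $g_0=1$, $g=0.1$, $P=100$, $\Gamma=10$ and $J=0$. Without collusion, the secrecy capacity is $1.60$ bits per channel use. With perfect collusion it is zero as soon as $k\ge10$. With constrained collusion it is at least $\Cc^*\approx1.13$ bits for every fixed $k$ and every network, and it tends to this value for the two networks above. In general, $\Cc^*>0$ exactly when $P\big(\frac{g_0}{1+J}-g\big)>\Gamma$, a condition that does not involve $k$. As $\Gamma,J\to0$, $\Cc^*$ tends to the non-colluding capacity.

\section{Conclusion}\label{sec:conc}
For Gaussian eavesdroppers with independent noises and limited received collusion power, the cost of collusion stays bounded as their number grows, provided that this number is subexponential in the blocklength. With a logarithmic key against jamming, the rate $\Cc^*$ is achievable for every network, and it is the limiting secrecy capacity of the star and of the fully connected network. We have not determined the capacity for a fixed small number of eavesdroppers, the keyless capacity when $0<J<g_0P$, or the effect of partially correlated noises.

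\end{document}
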